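\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\FELU}{FELU}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{ELF Revisited: Universality from an Explicit Hypernetwork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact-Lipschitz Flows (ELF) are known to be universal approximators; however,
the existing proof takes its hypernetwork from the universal approximation
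theorem and must then follow the resulting error through a network, its
Lipschitz constant, and a normalization. In this paper, we write the
hypernetwork down as a single minimum over a grid. Since a minimum preserves
bounds on slopes, the generated networks are already 1-Lipschitz and the
normalization never acts. The resulting proof is short, uses no approximation
theorem, and covers both the ReLU and FELU activations. Further, it gives an
explicit error bound and approximants that are strictly increasing on the
domain of approximation.
\end{abstract}

\section{Introduction}

A normalizing flow has to be invertible, and the constraints that make it so
could also limit what it represents. Universality theorems rule this out;
however, their proofs have to approximate a target while respecting those same
constraints.

For autoregressive flows, the usual argument has two stages \citep{NAF2018}.
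One first finds good parameters for a one-dimensional network as a function of
the earlier coordinates, and then approximates that function by a hypernetwork.
\citet[Theorem~A.1]{Gopal2021} proved in this way that Exact-Lipschitz Flows
(ELF) approximate all smooth increasing 1-Lipschitz triangular maps. Most of the
estimates there belong to the second stage: an approximate hypernetwork can push
the Lipschitz constant above one, the architecture then divides by that
constant, and the effect of the division has to be controlled.

In this paper, we give a proof with no such perturbation argument. The
constraints on the one-dimensional network only ask that the increments of its
grid values lie in an interval, and this property survives finite minima.
The extension formula of \citet{McShane1934}, applied on a grid, is a finite
minimum that a ReLU network computes exactly. It can therefore serve as the
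hypernetwork itself. Further, we show that a moving average turns ReLU networks
into FELU networks, so the second activation needs no construction of its own.

\section{Related Work}

\subsection{Flows}

\citet{NAF2018} proved universality for autoregressive flows built from sigmoid
networks. \citet{SOS2019} did so with monotone polynomials, and
\citet{Bernstein2021} gave a constructive argument with Bernstein polynomials.
\citet{CFINN2020} showed that approximating smooth increasing triangular maps
suffices for approximating distributions.

The closest work is \citet{Gopal2021}, to whom the architecture and the theorem
are due; we know of no later proof of the theorem. From that proof we keep the
standard step of interpolating linearly on a uniform grid.

\subsection{Lipschitz Functions}

Extending a Lipschitz function by an envelope of cones goes back to
\citet{McShane1934}. Such envelopes were realized as ReLU networks by
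\citet[Section~3.1]{Beck2019}; see also \citet[Chapter~9]{Petersen2024}.
That minima and maxima preserve monotonicity was used by \citet{Sill1997}, and
that they preserve Lipschitz bounds by \citet{Anil2019}. Our contribution is to
take the envelope in the conditioning variables only, so that the constraints
in the remaining variable hold exactly.

\citet{Eckstein2020} proved that shallow Lipschitz networks are dense among
Lipschitz functions, using theorems on the approximation of derivatives. We
borrow his device of shrinking the target in Remark~\ref{rem:other}.
\citet{Goujon2026} and \citet{Murari2026} proved density for deep 1-Lipschitz
networks with vector outputs. These results constrain all inputs jointly,
whereas ELF constrains a one-layer network of a single input on the whole line.

\section{Background}

\subsection{Autoregressive Flows}

A map $T$ with values in $\RR^d$ is \emph{triangular} if its $t$-th component
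has the form $T_t(x_t,x_{<t})$. We call such a map \emph{increasing} if each
$T_t(\cdot,x_{<t})$ is strictly increasing, and \emph{1-Lipschitz} if each
$T_t(\cdot,x_{<t})$ is 1-Lipschitz. In an autoregressive flow, the parameters
of $T_t(\cdot,x_{<t})$ are computed from $x_{<t}$ by a \emph{hypernetwork}.
We often write $s$ for $x_t$ and $c$ for $x_{<t}$.

\subsection{Exact-Lipschitz Flows}

The building block of \citet{Gopal2021} is a one-layer network with hidden size
$H$,
\begin{equation}\label{eqn:net}
M(s)=b_2+\sum_{i=0}^{H-1} w_{2,i}\,\sigma(w_{1,i}s+b_{1,i}),
\end{equation}
where $\sigma$ is one of
\[
\ReLU(v)=\max(v,0),\qquad
\FELU(v)=\begin{cases}
v & v>0,\\
\frac12(v+1)^2-\frac12 & -1\le v\le 0,\\
-\frac12 & v<-1.
\end{cases}
\]
For each $t$, a hypernetwork maps $x_{<t}$ to the parameters of such a network
$M_{x_{<t}}$, and one sets
\begin{equation}\label{eqn:elf}
g(x)_t=\frac{M_{x_{<t}}(x_t)}{\max\bigl(1,\Lip(M_{x_{<t}})\bigr)},
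\end{equation}
where $\Lip$ denotes the Lipschitz constant on $\RR$. The flow is $I+g$ followed
by an elementwise affine layer.

\section{An Explicit ELF}

We describe the construction here; the statements and complete proofs are in
Appendix~\ref{sec:proofs}.

\subsection{1-D Lipschitz Functions}

On a grid $s_0,\dots,s_H$ with spacing $h$, the broken line through values
$y_0,\dots,y_H$ is a ReLU network. It is strictly increasing and 1-Lipschitz on
$[s_0,s_H]$ as soon as
\begin{equation}\label{eqn:inc}
0<y_{i+1}-y_i\le h\qquad(0\le i<H)
\end{equation}
(Lemma~\ref{lemma:relu}). Its average over a window of length $h$ is a FELU
network with the same properties (Lemma~\ref{lemma:felu}).

\subsection{Higher Dimensions}

Given a target $P$, the hypernetwork has to output values $y_i(c)$ that are
close to $P_t(s_i,c)$ and satisfy \eqref{eqn:inc}. We take
\[
y_i(c)=\min_{z}\,\bigl[P_t(s_i,z)+L\|c-z\|_1\bigr],
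\]
where $z$ runs over a grid and $L$ bounds the partial derivatives of $P$. The
point is that the penalty $L\|c-z\|_1$ does not depend on $i$. Each term
therefore satisfies \eqref{eqn:inc}, and so does the minimum
(Theorem~\ref{thm:main}). Table~\ref{tbl:compare} lists the steps that this
removes.

\begin{table}[ht]
\centering\small
\caption{Comparison of the two proofs.}\label{tbl:compare}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \citet{Gopal2021} & This paper\\
\midrule
Existence of the hypernetwork & Cybenko's theorem & one formula\\
Effect of parameter error on $M$ & uniform continuity & not needed\\
Effect of parameter error on $\Lip(M)$ & uniform continuity & not needed\\
Effect of the normalization & separate estimate & not needed\\
FELU & second inductive construction & one integral\\
Small quantities to choose &
$\epsilon_1,\epsilon_2,\epsilon_3,\delta_1,\delta_2$ & $h$\\
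\bottomrule
\end{tabular}
\end{table}

\section{Limitations}\label{sec:limitations}

The statement in \citet{Gopal2021} places the approximant in the same class of
$C^\infty$ increasing maps of $\RR^d$ as the target. No proof can give this
literally. A ReLU network that is smooth on an interval is affine there, and
one with unit first-layer weights is constant far to the left. We prove the
rest of that condition: the approximant is triangular, 1-Lipschitz, and
increasing on the cube where the approximation takes place.

Our hypernetwork has size exponential in the dimension. Further, as in
\citet{Gopal2021}, universality for distributions refers to weak convergence of
the image of a distribution under the flow. It says nothing about
log-likelihoods or training.

\section{Conclusion and Future Work}

We have reproved the universality of ELF by choosing a hypernetwork that meets
the Lipschitz constraint exactly. Future work could ask whether smaller
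hypernetworks with this property exist for smoother targets.

\appendix

\section{Universality}\label{sec:proofs}

\begin{definition}(ELF maps: $\mathcal{E}_\sigma$)
For $\sigma\in\{\ReLU,\FELU\}$, the class $\mathcal{E}_\sigma$ consists of the
maps \eqref{eqn:elf} in which the parameters of $M_{x_{<t}}$ are the outputs of
a multilayer perceptron with input $x_{<t}$ (constants if $t=1$). For ReLU, we
also require $w_{1,i}=1$, as in the original theorem.
\end{definition}

\begin{definition}(Grid)
Given $a<b$ and an integer $H\ge1$, let $h=(b-a)/H$ and $s_i=a+ih$ for
$0\le i\le H$.
\end{definition}

\subsection{1-D Approximation for ReLU}

\begin{lemma}\label{lemma:relu}
Let $y=(y_0,\dots,y_H)$ satisfy \eqref{eqn:inc}. Set $m_i=(y_{i+1}-y_i)/h$,
$m_{-1}=0$, and
\[
B_y(s)=y_0+\sum_{i=0}^{H-1}(m_i-m_{i-1})\ReLU(s-s_i).
\]
Then $B_y$ is 1-Lipschitz on $\RR$ and strictly increasing on $[a,\infty)$.
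If $f:[a,b]\to\RR$ is increasing and 1-Lipschitz, and $|y_i-f(s_i)|\le\eta$ for
all $i$, then $|B_y-f|\le\eta+h$ on $[a,b]$.
\end{lemma}

\begin{proof}
By telescoping, the slope of $B_y$ is $0$ to the left of $a$, is $m_i\in(0,1]$
on $[s_i,s_{i+1}]$, and is $m_{H-1}$ to the right of $b$. This gives the first
claim, and also $B_y(s_i)=y_i$. For $s\in[s_i,s_{i+1}]$, both $B_y(s)-y_i$ and
$f(s)-f(s_i)$ lie in $[0,h]$, which gives the second.
\end{proof}

\subsection{1-D Approximation for FELU}

\begin{lemma}\label{lemma:felu}
Let $M(s)=\beta+\sum_i w_i\ReLU(s-s_i)$ be 1-Lipschitz. Then the FELU network
\[
\overline{M}(s)=\beta+\frac h2\sum_i w_i
+\sum_i h\,w_i\FELU\Bigl(\frac{s-s_i}{h}\Bigr)
\]
satisfies $\Lip(\overline M)\le\Lip(M)$ and $|\overline M-M|\le h/2$. It is
strictly increasing on $[a,\infty)$ if $M$ is.
\end{lemma}

\begin{proof}
On each of the three pieces of FELU, we have
$\FELU(v)+\frac12=\int_0^1\ReLU(v+u)\,du$. Hence
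$\overline M(s)=\int_0^1M(s+hu)\,du$. Each translate $M(\cdot+hu)$ has Lipschitz
constant $\Lip(M)$, is within $hu$ of $M$, and is strictly increasing on
$[a,\infty)$ if $M$ is. Integrating over $u$ gives the claims.
\end{proof}

\subsection{Universality in Higher Dimensions}

\begin{theorem}\label{thm:main}
Let $P:[a,b]^d\to\RR^d$ be a continuously differentiable, increasing,
1-Lipschitz triangular map. For every $\epsilon>0$ and
$\sigma\in\{\ReLU,\FELU\}$, there is a map $\hat P\in\mathcal{E}_\sigma$ with
\[
\|\hat P(x)-P(x)\|_2<\epsilon\qquad\text{for all }x\in[a,b]^d.
\]
Moreover, for every $t$ and $c\in\RR^{t-1}$, the function $\hat P_t(\cdot,c)$ is
1-Lipschitz on $\RR$ and strictly increasing on $[a,\infty)$.
\end{theorem}

\begin{proof}
Let $L$ bound the absolute values of the partial derivatives of $P$ on the
cube, and choose $H$ so large that
\begin{equation}\label{eqn:h}
\sqrt d\,\bigl(L(d-1)+\tfrac32\bigr)h<\epsilon .
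\end{equation}
Fix $t$, let $Z=\{s_0,\dots,s_H\}^{t-1}$, and define for $c\in\RR^{t-1}$
\begin{equation}\label{eqn:min}
y_i(c)=\min_{z\in Z}\,\bigl[P_t(s_i,z)+L\|c-z\|_1\bigr],\qquad 0\le i\le H.
\end{equation}
For $t=1$, this means $y_i=P_1(s_i)$. We take $M_c=B_{y(c)}$ for ReLU and
$M_c=\overline{B_{y(c)}}$ for FELU, and let $\hat P$ be given by
\eqref{eqn:elf}.

\emph{The hypernetwork.} The identities
\[
|u|=\ReLU(u)+\ReLU(-u),\qquad \min(u,v)=\ReLU(u)-\ReLU(-u)-\ReLU(u-v)
\]
express \eqref{eqn:min} as a ReLU multilayer perceptron. The parameters of
$M_c$ are affine functions of $y(c)$, so $\hat P\in\mathcal{E}_\sigma$.

\emph{The constraints.} Passing from $i$ to $i+1$ raises each of the finitely
many terms in \eqref{eqn:min} by $P_t(s_{i+1},z)-P_t(s_i,z)\in(0,h]$. It
therefore raises their minimum by an amount in $(0,h]$, which is
\eqref{eqn:inc}. By Lemmas~\ref{lemma:relu} and~\ref{lemma:felu}, $M_c$ is
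1-Lipschitz on $\RR$ and strictly increasing on $[a,\infty)$. In particular,
the denominator in \eqref{eqn:elf} is one, and $\hat P_t(\cdot,c)=M_c$.

\emph{The error.} Let $c\in[a,b]^{t-1}$. Since
$|P_t(s_i,z)-P_t(s_i,c)|\le L\|c-z\|_1$, the term indexed by $z$ in
\eqref{eqn:min} lies between $P_t(s_i,c)$ and $P_t(s_i,c)+2L\|c-z\|_1$. A
nearest grid point has $\|c-z\|_1\le(d-1)h/2$, so
\[
0\le y_i(c)-P_t(s_i,c)\le L(d-1)h .
\]
The two lemmas now give $|M_c-P_t(\cdot,c)|\le L(d-1)h+h+h/2$ on $[a,b]$. As
this holds for every $t$, \eqref{eqn:h} completes the proof.
\end{proof}

\section{Consequences}

Nothing in this section is needed for Theorem~\ref{thm:main}. We record that
the choice of hypernetwork architecture is immaterial, and then derive the
statement about distributions.

\subsection{Other Hypernetworks}

\begin{remark}\label{rem:other}
The hypernetwork may instead be drawn from any vector space of functions that
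contains the constants and is uniformly dense in $C([a,b]^{t-1})$; the last
claim of the theorem then holds for $c\in[a,b]^{t-1}$. Networks with one hidden
layer and a continuous sigmoidal activation form such a space
\citep{Cybenko1989}. Indeed, for $0<\lambda<1$, the values
$(1-\lambda)y_i(c)+\lambda s_i/2$ have increments in
$(\lambda h/2,\,h-\lambda h/2]$. Any functions $\tilde y_i$ within
$\lambda h/4$ of them thus satisfy \eqref{eqn:inc}. As $\lambda\to0$, these
tend to $y_i$ uniformly on the cube. Since \eqref{eqn:h} is strict, the proof
applies with $\tilde y$ in place of $y$ for small $\lambda$.
\end{remark}

\subsection{Universality for Distributions}

\begin{definition}(Triangular transformations: $\mathcal{T}^\infty_d$)
Let $\mathcal{T}^\infty_d$ be the class of $C^\infty$ increasing triangular maps
$\RR^d\to\RR^d$. A family of continuous maps is a \emph{sup-approximator} of
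$\mathcal{T}^\infty_d$ if it approximates each member uniformly on each compact
set.
\end{definition}

The following reduction is the uniform case of \citet[Lemma~1]{CFINN2020}. We
include a proof for completeness.

\begin{lemma}\label{lemma:dist}
Let $\mathcal{M}$ be a sup-approximator of $\mathcal{T}^\infty_d$. If $X$ has an
absolutely continuous law $\mu$ on $\RR^d$ and $\nu$ is any law on $\RR^d$, then
there are $F_n\in\mathcal{M}$ such that $F_n(X)$ converges in distribution to
$\nu$.
\end{lemma}

\begin{proof}
Let $\mu_n$ and $\nu_n$ be the convolutions of $\mu$ and $\nu$ with
$\mathcal{N}(0,I/n)$. Then $\mu_n\to\mu$ in total variation and $\nu_n\to\nu$
weakly. For $\rho\in\{\mu_n,\nu_n\}$, let $R_\rho(x)_t$ be the conditional
distribution function of $x_t$ given $x_{<t}$ under $\rho$
\citep{Rosenblatt1952}. This is a smooth increasing triangular bijection
$\RR^d\to(0,1)^d$. Its Jacobian determinant is the density of $\rho$, which is
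positive, so it is a diffeomorphism carrying $\rho$ to the uniform law. Thus
$T_n=R_{\nu_n}^{-1}\circ R_{\mu_n}\in\mathcal{T}^\infty_d$ carries $\mu_n$ to
$\nu_n$.

In total variation, the law of $T_n(X)$ is at most as far from $\nu_n$ as $\mu$
is from $\mu_n$, so it converges weakly to $\nu$. Choose $F_n\in\mathcal{M}$
within $1/n$ of $T_n$ on $[-n,n]^d$. Then $F_n(X)-T_n(X)\to0$ almost surely,
and the claim follows.
\end{proof}

\begin{corollary}
For either activation, the bijections of $\RR^d$ of the form $D\cdot(I+g)$, with
$D>0$ and $g\in\mathcal{E}_\sigma$ continuous, form a sup-approximator of
$\mathcal{T}^\infty_d$. Hence one ELF followed by one elementwise affine layer
is universal for distributions in the sense of Lemma~\ref{lemma:dist}.
\end{corollary}

\begin{proof}
Given $T\in\mathcal{T}^\infty_d$ and a cube $[a,b]^d$, let $D>0$ bound all
$\partial T_t/\partial x_t$ on the cube. Run the construction of
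Theorem~\ref{thm:main} for $P=T/D$ with tolerance $\epsilon/D$, and set
\[
N_c(s)=B_{y(c)}(s)-a-\ReLU(s-s_0).
\]
This ReLU network has slopes $0$ and $m_i-1\in(-1,0]$, so $\Lip(N_c)<1$.
Further, $s+N_c(s)=B_{y(c)}(s)$ for $s\ge a$. Let $g_t(\cdot,c)$ be $N_c$ for
ReLU and $\overline{N_c}$ for FELU. By Lemma~\ref{lemma:felu}, the latter also
has Lipschitz constant less than one and is within $h/2$ of $N_c$. Thus $g$ is a
continuous member of $\mathcal{E}_\sigma$, and the error estimate in the theorem
shows that $D\cdot(I+g)$ is within $\epsilon$ of $T$ on the cube. Finally, each
$s\mapsto s+g_t(s,c)$ is a bijection of $\RR$ because $\Lip(g_t(\cdot,c))<1$, so
$I+g$ can be inverted one coordinate at a time.
\end{proof}

\end{document}
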